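# Approximation Schemes for Multi-Item Lot-Sizing with Few Capacity Scales or Ordered Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-cover inequalities yield 2-approximation algorithms for single-item lot-sizing with time-dependent capacities and for multi-item lot-sizing with uniform capacities. We obtain a performance guarantee of $1+\varepsilon$ for a generalization of each problem. Our main result is a polynomial-time approximation scheme for capacitated multi-item lot-sizing with joint ordering costs and arbitrary monotone holding costs, provided that the capacities lie in a fixed number of ranges of the form $[c,2c]$. This problem is strongly NP-hard even for uniform capacities. For arbitrary capacities, we give a fully polynomial-time approximation scheme when the items can be ranked by holding cost consistently over time. Neither algorithm violates any capacity.

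## 1 Introduction

Strengthened LP relaxations have led to constant-factor approximation algorithms for several capacitated lot-sizing problems. Carnes & Shmoys [8] used them to obtain a primal-dual 2-approximation algorithm for a single item with linear holding costs and time-dependent capacities. We give two approximation schemes for an unbounded number of items. The first allows arbitrary capacities and requires ordered holding costs, so it covers every instance of their problem. The second, our main result, allows arbitrary monotone holding costs and requires a fixed number of capacity scales.

A polynomial-time approximation scheme (PTAS) finds a solution of cost at most $1+\varepsilon$ times the optimum, in polynomial time for each fixed $\varepsilon>0$. It is fully polynomial (an FPTAS) if the time is also polynomial in $1/\varepsilon$. Van Hoesel & Wagelmans [18] gave an FPTAS for a single item. Paul & Williamson [17] extended it to facility location with Monge costs, which covers several items with identical linear holding costs. For ordered holding costs, Anily, Tzur & Wolsey [3] solved the case of a constant batch size exactly, and Even et al. [11] gave a dynamic program that is polynomial when the demands are polynomially bounded.

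General holding costs are harder. Levi, Lodi & Sviridenko [15] proved that the multi-item problem is strongly NP-hard with uniform capacities, and gave a 2-approximation algorithm for that case. Li [16] gave a 10-approximation algorithm for non-uniform capacities. To our knowledge these are the best published guarantees. Our PTAS replaces the factor 2 by $1+\varepsilon$, and does the same for the factor 10 when the number of scales is fixed. By the hardness result, it cannot be made an FPTAS unless P = NP.

In our model an order has a fixed cost and a capacity, both shared by all items. The holding costs are *ordered* if the items can be ranked so that, in every period, a higher-ranked item is at least as expensive to hold. This is the case, for example, when each item has its own constant holding rate. A set of capacities has *$k$ scales* if it is covered by $k$ ranges $[c,2c]$, which may be arbitrarily far apart. Thus a fixed number of scales allows both a bounded ratio between capacities and a fixed number of distinct capacities.

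We do not improve on Li's bound when the holding costs are unordered and the number of scales is unbounded. Our algorithms are not primal-dual, and the exponent in the running time of the PTAS grows very rapidly with $k$ and $1/\varepsilon$.

The PTAS divides the horizon into regions and writes a fractional solution on each region as a convex combination of mostly integral ones. Choosing one of these in each region is not enough, because regions trade capacity and the choices need not fit together. The central step shows that two integral solutions can be merged into one that costs little more than their average and affects other regions almost as their average does. Repeated merging then replaces the convex combination by a single solution.

Several ingredients come from earlier work. Using a rounding procedure as a separation oracle is due to Carr et al. [9], and also appears in [2, 15, 16]. Describing feasibility by interval constraints follows [15, 16]. Comparing two solutions by a path decomposition is standard in local search for capacitated facility location [14], and pairwise merging is in the spirit of swap rounding [10]. We also use shifting [4, 13], disjunctive formulations [5] and pipage rounding [1]. The FPTAS combines an interval decomposition of the kind used in [6, 11] with the budget-indexed tables of [18].

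Section 2 formulates the problem and gives the FPTAS. Section 3 shows how to combine solutions on a subinterval of the horizon. Section 4 uses these tools to obtain the PTAS.

## 2 Multi-Item Lot-Sizing with Ordered Holding Costs

There are periods $1,\dots,T$ and demands $1,\dots,N$. The order in period $s$ has cost $f_s\ge0$ and capacity $u_s\ge0$. Demand $i$ requires $d_i$ units by period $r_i$, and each unit ordered in period $s\le r_i$ incurs a holding cost $h_{si}$. An item needed in several periods is represented by several demands. We assume that $h_{r_i,i}=0$ and that the holding rates $g_{ti}:=h_{ti}-h_{t+1,i}$ are nonnegative. The data are integers, and the instance is feasible. The problem is

$$
\begin{aligned}
\text{opt}:=\min\ &\sum_s f_sy_s+\sum_i\sum_{s\le r_i}h_{si}x_{si} &&\text{(ML-IP)}\\
\text{s.t. }&\sum_{s\le r_i}x_{si}=d_i&&\forall i\\
&\sum_{i:r_i\ge s}x_{si}\le u_sy_s&&\forall s\\
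&y_s\in\{0,1\},\quad x_{si}\ge0.
\end{aligned}
$$

For fixed $y$ this is a transportation problem, so opt is an integer.

In this section only, the holding costs are ordered: $g_{ti}\ge g_{tj}$ whenever $i<j$ and $t<\min\{r_i,r_j\}$. A solution *respects priorities* if there are no $i<j$ and $s'<s\le r_i$ with $x_{sj}>0$ and $x_{s'i}>0$.

**Lemma 1.** *Some optimal solution respects priorities.*

*Proof.* Take an optimal solution minimizing $\sum i\,s\,x_{si}$. Given a violation, move a small amount of $i$ from $s'$ to $s$, and the same amount of $j$ from $s$ to $s'$. The cost changes by $\sum_{t=s'}^{s-1}(g_{tj}-g_{ti})\le0$ per unit, and the minimized sum decreases, a contradiction. □

Add a period 0 with $h_{0i}=h_{1i}$. In subproblem $(a,b,j)$, those of the demands $1,\dots,j$ that are due in $[a,b]$ must be assigned to periods in $[a,b]$. Period $a$ has no ordering cost and no capacity limit. The *volume* of a solution is the amount assigned to $a$.

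We keep a list $E(a,b,j)$ of pairs (cost bound, volume), each stored with a solution. For $a\le r_j\le b$ we keep a second list $G(a,b,j)$. In its solutions order $a$ is paid for, and the demands before $j$ use at most $u_a$ of it. The second entry of a pair in $G$ is the overflow above $u_a$, which we attribute to demand $j$.

Let $\varepsilon\le1$, let $C$ be a guess of the optimum, and put $\rho=\varepsilon C/(2N(T+1))$. On insertion into a list, a cost is rounded up to a multiple of $\rho$. We discard costs above $2C$ and keep only the smallest second entry for each cost. Set $h_{sj}=0$ for $s>r_j$.

**Algorithm 1:** Dynamic Program for Ordered Holding Costs

```
E(a,b,0) ← {(0,0)} for all a ≤ b
for j ← 1 to N, for b ← 0 to T, for a ← b down to 0 do
    if r_j ∉ [a,b] then E(a,b,j) ← E(a,b,j−1)
    else for (s,α,w) = (b+1,0,d_j), and for each (s,α,w)
             with a < s ≤ r_j and (α,w) ∈ G(s,b,j), do
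        for each (β,e) ∈ E(a,s−1,j−1) do
            γ ← α + β + w(h_aj − h_sj)        /* assign w units of j to a */
            insert (γ, e+w) into E(a,b,j)
            if a ≥ 1 and e ≤ u_a then
                insert (γ+f_a, max{0, e+w−u_a}) into G(a,b,j)
return the cheapest solution of volume 0 in E(0,T,N), if any
```

**Theorem 1.** *Multi-item lot-sizing with ordered holding costs and arbitrary capacities has an FPTAS.*

*Proof.* Each inserted pair describes a solution of the stated kind. In particular, $e\le u_a$ ensures that the new overflow is at most $w$, so it can be attributed to $j$.

Consider a priority-respecting solution of $(a,b,j)$, and suppose that this subproblem contains $n$ demands. We show by induction on $j$ that $E(a,b,j)$ contains a pair with no greater volume and with cost at most $n(T+1)\rho$ greater, provided that this cost bound is at most $2C$.

Only the case $r_j\in[a,b]$ needs an argument. Let $s_1<\dots<s_m$ be the periods after $a$ that serve $j$, and put $s_0=a$ and $s_{m+1}=b+1$. By the priority property, the demands before $j$ that are due in $[s_q,s_{q+1}-1]$ are served within that interval. They form a priority-respecting solution of $(s_q,s_{q+1}-1,j-1)$, of some volume $e_q$.

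Let $t_q$ be the amount of $j$ served before $s_q$. Then $t_{m+1}=d_j$, and $t_q\ge\max\{0,e_q+t_{q+1}-u_{s_q}\}$ for $1\le q\le m$. The holding cost of $j$ is
$$\sum_{q=0}^m t_{q+1}(h_{s_q,j}-h_{s_{q+1},j}).$$
Follow the algorithm through $s_m,\dots,s_0$, using the pairs given by induction. Its overflow at $s_q$ is at most $t_q$ for $q\ge1$, so it pays no more for $j$ and ends with no greater volume. It rounds $m+1\le T+1$ more times, which proves the claim.

Run the algorithm for $C=1,2,4,\dots$ until $C$ exceeds $\sum_s f_s+\sum_i d_ih_{1i}$, and keep the best solution. When $\text{opt}\le C\le2\,\text{opt}$, Lemma 1 and the claim bound the error by $\varepsilon C/2\le\varepsilon\,\text{opt}$. If $\text{opt}=0$, the guess $C=1$ gives an integer cost below 1. Each list has $O(NT/\varepsilon)$ entries, so the time is polynomial in the input size and $1/\varepsilon$. □

## 3 Multi-Item Lot-Sizing on a Subinterval

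We now allow arbitrary nonnegative holding rates. Let $J=[L,R]$ be an interval of periods. A *plan* $z=(y,x)$ on $J$ consists of $y\in[0,1]^J$ and a complete assignment $x$ of the demands due in $J$. The assignment may use periods before $L$.

The plan is *integral* if $y$ is integral. It is *feasible* if $\sum_i x_{si}\le u_sy_s$ for all $s\in J$, with no constraint on earlier periods. Its cost $c(z)$ is its ordering cost plus its holding cost. The restriction $z|Q$ keeps the orders in $Q$ and the demands due in $Q$, and it is feasible if $z$ is.

A variable $x_{si}$ is *inside* an integer interval $I=[a,b]$ if $a\le s\le r_i\le b$. Define
$$V_z(I):=\sum_{x_{si}\text{ inside }I}x_{si}-\sum_{s\in I\cap J}u_sy_s.$$
This quantity is linear in $z$, additive over a partition of $J$, and zero if $I\cap J=\emptyset$. Call $I$ *inner* if $I\subseteq J$ and *outer* otherwise. A feasible plan has $V_z\le0$ on inner intervals. The outer intervals record its effect on the rest of the horizon, and we write
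$$z\preceq_\eta p\quad\text{if}\quad V_z(I)\le V_p(I)+\eta\ \text{ for every outer }I.$$

Put $X_{ti}=\sum_{s\le t}x_{si}$. The holding cost equals $\sum_i\sum_{t<r_i}g_{ti}X_{ti}$, and the first sum in $V_z(I)$ equals $\sum_{i:r_i\in I\cap J}(d_i-X_{a-1,i})$. To *patch* $z$ with a plan $z'$ on a set $Z\subseteq J$, take the coordinatewise maximum of their $y$-values on $Z$ and of their $X$-values for the demands due in $Z$. This adds at most $c(z'|Z)$ to the cost and does not increase $V$. Afterwards $V(I)\le V_{z'}(I)$ for every $I\subseteq Z$.

Given disjoint sets $O$ of *open* orders and $F$ of *free* orders, an *$(O,F)$-plan* has $y=1$ on $O$ and $y=0$ outside $O\cup F$. In the next two lemmas all plans are $(O,F)$-plans on $J$, and $u_s\le1$ for $s\in F$.

**Lemma 2.** *Given an integral plan $z$, a plan $q$ and $\lambda\in[0,1]$, we can find in polynomial time an integral plan $z'$ with $c(z')\le c(z)+\lambda c(q)$ such that, on all intervals,*
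$$V_{z'}\le V_z\qquad\text{and}\qquad V_{z'}\le(1-\lambda)V_z+\lambda V_q+2.$$

*Proof.* Replace $X^z$ by $\max\{X^z,(1-\lambda)X^z+\lambda X^q\}$, which is at most $X^z+\lambda X^q$.

Next, round the vector $\lambda y^q$ on the free orders of positive capacity that $z$ does not place. While two entries are fractional, take the two leftmost ones. Change them, preserving their total capacity and without increasing cost, until one is integral. Round the last fractional entry down. The capacity of a prefix is unchanged until it has at most one fractional entry, and then changes by at most 1. Hence each interval loses at most 2.

Add the resulting orders to $z$. Since $z$ already has full capacity at its own orders, the stated bounds follow. □

A fractional plan can therefore repair violations that are small compared with its free capacity.

**Lemma 3.** *Let $0<\delta\le1/2$ and $\eta\ge0$. Let $p$ be a feasible plan with $y^p\le1-\delta$ on $F$, and put $\mu(I)=\sum_{s\in I\cap F}u_sy^p_s$. Suppose that an integral plan $z$ satisfies*
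$$V_z(I)\le\max\{0,\delta^2\mu(I)-2\}\quad\text{for inner }I,\tag{1}$$
$$V_z(I)\le V_p(I)+\delta^2\mu(I)+\eta\quad\text{for outer }I.\tag{2}$$
*Then we can find in polynomial time a feasible integral plan $z'\preceq_{\eta+2}p$ with $c(z')\le c(z)+2\delta c(p)$.*

*Proof.* Obtain $q$ from $p$ by dividing $y^p$ by $1-\delta$ on $F$. Then $c(q)\le2c(p)$ and $V_q\le V_p-\delta\mu$. Lemma 2 with $\lambda=\delta$ gives a plan $z'$ of the required cost with
$$V_{z'}\le\min\{V_z,\ (1-\delta)V_z+\delta V_p-\delta^2\mu+2\}.$$
Thus $V_{z'}\le0$ on inner intervals, and $z'\preceq_{\eta+2}p$.

It remains to make the assignment feasible. For $s\in J$, regard $x'_{si}$ as a load that may be served anywhere in $[s,r_i]$. Let $w_s$ be the unused capacity of $p$ at $s$, and add a dummy load $w_s$ that may be served in $[s,R+1]$. Give an artificial period $R+1$ capacity $\eta+2$.

Since all these windows are intervals, Hall's condition need only be checked on intervals. For inner intervals it is $V_{z'}\le0$. For $[a,R+1]$ with $a\in J$, it follows from $z'\preceq_{\eta+2}p$, because $V_p([a,R+1])=-\sum_{s=a}^Rw_s$. So all loads can be served. Real units only move later, so the cost does not increase.

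The reassignment does not change $V([a,b])$ for $a<L$. After the dummy loads are removed, $[a,R]$ has at least $\sum_{s=a}^Rw_s-\eta-2$ unused capacity. This is the required bound for $a\in J$ and $b>R$. □

We need a standard uniform law of large numbers, whose short proof we include.

**Lemma 4.** *For every $\gamma>0$ there is an $n_0(\gamma)$ with the following property. Let $\nu_1,\dots,\nu_n$, with $n\ge n_0(\gamma)$, be independent random signed measures on a finite subset of the plane, each of total variation at most $B$. With probability at least $1-\gamma$, every axis-parallel rectangle $A$ satisfies*
$$\Big|\sum_j\big(\nu_j(A)-\mathbb E\,\nu_j(A)\big)\Big|\le\gamma nB.$$

*Proof.* First suppose that the measures are nonnegative. Put $\bar\nu=\sum_j\mathbb E\,\nu_j$ and $q=\lceil24/\gamma\rceil$. Group the left half-planes $H$ by $\lfloor q\bar\nu(H)/(nB)\rfloor$, and keep the smallest and largest in each group, viewed as subsets of the finite set. Do the same for the lower half-planes.

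Every lower-left quadrant lies between two intersections of kept half-planes whose $\bar\nu$-values differ by at most $2nB/q$. There are at most $(2q+2)^2$ such intersections. By Chebyshev's inequality, each deviates by more than $nB/q$ with probability at most $q^2/n$. So for large $n$, all quadrants deviate by at most $3nB/q$ with probability at least $1-\gamma/2$. Apply this to the positive and negative parts, and write a rectangle as a signed sum of four quadrants. □

To compare two feasible integral plans $z^1,z^2$, we use a graph. Its nodes are the orders in $J$, the demands due in $J$, and a *ground* node. Each variable $x_{si}$ gives an edge joining demand $i$ to order $s$, or to the ground if $s<L$. Each order also has a *spare* edge to the ground, whose value is its unused capacity.

Let $\Delta$ be the set of orders placed by exactly one of the plans. Half the difference of the edge values sums to $\pm u_s/2$ at each $s\in\Delta$, and to zero at every other order and every demand. Decompose this flow, and split the paths at the ground. We obtain cycles and simple paths $P$, with weights $v_P>0$ and edge signs $\sigma_P(e)=\pm1$, such that:

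- **(a)** The signs on an edge agree with the sign of the difference, and the weights through it add up to half the absolute difference.
- **(b)** Consecutive edges meeting at an order or a demand have opposite signs.
- **(c)** Each path has one end in $\Delta$ and the other in $\Delta$ or at the ground. The paths ending at $s\in\Delta$ have total weight $u_s/2$, and their edges at $s$ have sign $y^1_s-y^2_s$.

The next lemma is the main step. Its additive error does not depend on the length of $J$, the number of items or the size of the demands.

**Lemma 5.** *For every $\varepsilon>0$ there is a constant $\eta$ with the following property. Let $z^1,z^2$ be feasible integral plans with $u_s\le1$ on $\Delta$, and let $p=(z^1+z^2)/2$. For fixed $\varepsilon$ we can find in polynomial time a feasible integral plan $z\preceq_\eta p$ with $c(z)\le(1+\varepsilon)c(p)$, whose orders agree with those of $z^1$ outside $\Delta$.*

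*Proof.* Take $F=\Delta$, so that $\mu(s)=u_s/2$ on $\Delta$. Fix a rational $0<\delta\le\min\{1/100,\varepsilon/12\}$, and put $\beta=\delta^3/24$ and $n=n_0(\beta/2)$.

*Choosing two grids.* Let $\ell_j=(4/\delta^3)(2n/(\beta\delta))^j$. Choose $j$ uniformly from $1,\dots,\lceil2/(\beta\delta)\rceil$, put $\ell=\ell_j$, and choose $\theta$ uniformly from $[0,n\ell)$. Give period $t$ the position $\theta+\mu([L,t])$, and locate demand $i$ at period $r_i$.

The multiples of $\ell$ divide the periods, by position, into *blocks*. The multiples of $n\ell$ divide them into *segments* of $n$ blocks each, some possibly empty. A block has $\mu$-value at most $2\ell$. The ground lies in no block or segment.

A path is *short* if it lies in one block, *long* if it does not lie in one segment, and *medium* otherwise. A path reaching the ground is always long. For any other path, let $D$ be the largest distance between the positions of its nodes. If $D>n\ell_j$ it is long. If $D\le\beta\delta\ell_j/2=n\ell_{j-1}$, it leaves a block with probability at most $\beta\delta/2$. At most one value of $j$ falls under neither case, so the path is medium with probability at most $\beta\delta$.

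Call $s\in\Delta$ *bad* if the medium paths ending there have weight more than $\beta\mu(s)$. By Markov's inequality this has probability at most $\delta$. Let $Z$ consist of the periods within distance $\delta\ell$ of a multiple of $\ell$, or within distance $\delta n\ell$ of a multiple of $n\ell$. Each period is in $Z$ with probability at most $4\delta$. Both $c(z^1)$ and $\sum_{s\in\Delta}f_s$ are at most $2c(p)$. Among the polynomially many distinct outcomes, we can therefore fix one with
$$\sum_{s\text{ bad}}f_s+c(z^1|Z)\le10\delta\,c(p).\tag{3}$$

*Forming a hybrid.* We select subpaths called *heads*, each owned by a block.

- A short path is itself a head, owned by its block.
- For each end $s\in\Delta$ of a long path, take the maximal subpath from $s$ that stays in the segment of $s$.
- For each end $s$ of a medium path that is not bad, take the maximal subpath from $s$ that stays in the block of $s$.

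In the last two cases the block of $s$ owns the head, and the next edge of the path is the head's *exit*. Two heads of the same path share no node, since otherwise the whole path would lie in the segment or block in question. An exit is *backward* if it leaves the head at a demand, and *forward* if it leaves at an order.

Give each block a sign $\pm1$. On a path $P$, let the *level* $\xi_P$ of a node be the sign of the owner of the head containing it, or 0 if there is no such head. For $e=(s,i)$ define
$$\hat x_e=x^p_e+\sum_{P\ni e}v_P\sigma_P(e)\xi_P(i),\qquad
u_s\hat y_s=u_sy^p_s+(y^1_s-y^2_s)\sum_{P\text{ ending at }s}v_P\xi_P(s).$$
(If $s\in\Delta$ has zero capacity, set $\hat y_s=0$.) By (a) we have $\hat x\ge0$, and by (b) every demand is still fully assigned. By (c) we have $\hat y\in[0,1]^J$, and $\hat y_s$ is integral unless $s$ is bad. Call this plan $\hat z$.

For a head $H$ of $P$ with exit $e$, let $\alpha_H$ be $v_P\sigma_P(e)$ times the sign of its owner. Place this mass at the point $(s,r_i)$ if $e=(s,i)$, and at $(s,R+1)$ if $e$ is the spare edge of $s$. The heads of medium paths owned by one block satisfy
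$$\sum|\alpha_H|\le2\beta\ell.\tag{4}$$

The heads of long paths owned by one block have total weight at most $2\ell$. Apply Lemma 4 to independent uniform signs for the blocks of one segment. It shows that the signs can be chosen so that, for backward and forward exits separately and for every rectangle $A$,
$$\Big|\sum_{\substack{H\text{ a head of a long path in the segment,}\\ \text{with exit in }A}}\alpha_H\Big|\le\beta n\ell.\tag{5}$$
We find such signs by trying all $2^n$ choices in each segment. Reversing every sign preserves (5), and the two resulting plans have average cost at most $c(p)$. So we may also assume $c(\hat z)\le c(p)$.

*Inner intervals.* On the edges at orders of $J$, including spare edges, define $\tilde x$ like $\hat x$ but with the level of the order in place of that of the demand. Then $\tilde x\ge0$, and its values at order $s$ sum to $u_s\hat y_s$. For inner $I$ this gives
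$$V_{\hat z}(I)\le\sum_{e\text{ inside }I}(\hat x_e-\tilde x_e).$$
The ends of an edge have different levels only if it is an exit. So the right-hand side is the sum of $\alpha_H$ over backward exits inside $I$, minus the corresponding sum over forward exits.

Suppose $I\not\subseteq Z$. Medium paths contribute only if $I$ meets at least two blocks. In that case $I$ crosses a grid line and contains a period at distance more than $\delta\ell$ from it, so $\mu(I)>\delta\ell$. Hence $I$ meets at most
$$\mu(I)/\ell+2\le3\mu(I)/(\delta\ell)$$
blocks, and by (4) their contribution is at most $6\beta\mu(I)/\delta$.

Long paths contribute only if $I$ meets at least two segments. The same count with $n\ell$ in place of $\ell$, together with (5), bounds their contribution by $6\beta\mu(I)/\delta$. So either $V_{\hat z}(I)\le0$, or $\mu(I)>\delta\ell\ge4/\delta^2$ and
$$V_{\hat z}(I)\le\delta^2\mu(I)/2\le\delta^2\mu(I)-2.$$
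Thus (1) holds for every inner $I\not\subseteq Z$.

*Outer intervals.* Let $I=[a,b]$ be outer. The difference $V_{\hat z}(I)-V_p(I)$ is a sum of contributions from heads, and heads in segments disjoint from $I$ contribute nothing.

Consider a head $H$ of $P$ in a segment that meets $I$. If the segment ends by period $b$, group the terms by order. By (b) and (c), everything cancels except the exit. The contribution is $\alpha_H$ for a backward exit with $s\ge a$, it is $-\alpha_H$ for a forward exit with $s\ge a$, and it is zero otherwise. If the segment ends after $b$, then $a<L$. Grouping by demand now leaves only the exit and the ends of $P$ that lie in $H$. In either case the contribution has absolute value at most $2v_P$.

Since $I\cap J$ is a prefix or suffix of $J$, at most one segment is partly covered by $I$. It contributes at most $4n\ell$. By (4) and (5), each fully covered segment contributes at most $4\beta n\ell$. There are at most $\mu(I)/(n\ell)+2$ of these, so (2) holds with additive term $5n\ell$.

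Finally, place every bad order and patch with $z^1$ on $Z$. The resulting plan is integral and satisfies (1) and (2). By (3) it costs at most $(1+10\delta)c(p)$. Lemma 3 completes the proof, with $\eta=5n\max_j\ell_j+2$. □

We can afford only a constant number of rounds of merging. The last lemma of this section reduces a convex combination to a constant number of plans.

**Lemma 6.** *For all $\gamma,\delta\in(0,1)$ there is a power of two $M$ with the following property. Let $p=\sum_\omega\pi_\omega z^\omega$ be a convex combination of feasible integral plans, any two of which differ in orders of total capacity at most $B$. For fixed $\gamma,\delta$ we can find in polynomial time $M$ feasible integral plans whose average $p'$ satisfies $p'\preceq_{\gamma B}p$ and $c(p')\le(1+\delta)c(p)$. Each uses the order set of some $z^\omega$.*

*Proof.* Assume that all $\pi_\omega>0$. Keeping the order sets, feasibility and the mean $p$ fixed, choose the assignments to minimize $\sum_\omega\pi_\omega\|x^\omega\|^2$. This is a convex quadratic program, which can be solved exactly in polynomial time [7].

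The decomposition for two of these plans now contains no cycle. Indeed, let $\sigma$ be the sign vector of such a cycle. Subtract $t\sigma/\pi_\omega$ from the first plan and add $t\sigma/\pi_{\omega'}$ to the second. For small $t>0$, properties (a) and (b) show that this preserves feasibility and the mean. The cycle contains an assignment edge, so by (a) the objective strictly decreases, a contradiction.

Each path has at most one edge at the ground. By (c), the two plans therefore differ by at most $B$ in total on the edges at the ground.

Fix a reference plan $z^1$. Associate with $z^\omega$ three signed measures, given by its differences from $z^1$ in

- the variables $x_{si}$ with $s<L$, placed at $(s,r_i)$;
- the capacities $u_sy_s$, placed at $(s,s)$;
- the unused capacities, placed at $(s,s)$.

Each has total variation at most $B$. If $a<L$, then $V_{z^1}([a,b])-V_{z^\omega}([a,b])$ is the first measure of $\{s<a,\ r_i\le b\}$ plus the second measure of $\{s\le b\}$. If $a\ge L$ and $b>R$, it is the third measure of $\{s\ge a\}$.

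Put $\gamma'=\min\{\gamma/2,\delta/7\}$, and sample $M\ge n_0(\gamma')$ plans independently according to $\pi$. By Lemma 4, the relation $p'\preceq_{\gamma B}p$ fails with probability at most $3\delta/7$. By Markov's inequality, the cost bound fails with probability at most $1/(1+\delta)$. These probabilities sum to less than 1, so we can find a suitable $M$-tuple by enumeration. □

## 4 Multi-Item Lot-Sizing with Few Capacity Scales

We now construct a rounding procedure by induction on the number of scales. Its input consists of an interval $J$, disjoint sets $O,F\subseteq J$, nonnegative ordering costs that are positive on $F$, and a rational vector $p=(y,x)$. Let $U$ be the largest capacity in $F$.

A *cut* is a linear inequality that is violated by $p$ and satisfied by every feasible integral $(O,F)$-plan on $J$. We require its encoding length to be polynomial in that of the periods, demands and capacities, independently of $p$ and of the costs.

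A *$(k,\varepsilon)$-oracle* is a polynomial-time algorithm for inputs in which $F$ has positive capacities in at most $k$ scales. It returns either a cut or a feasible integral $(O,F)$-plan $z$ with
$$c(z)\le(1+\varepsilon)c(p),\qquad z\preceq_{\eta U}p,$$
where the *error* $\eta$ depends only on $k$ and $\varepsilon$.

We use the ellipsoid method in the following form [12, Sections 6.4–6.5]. Given a dimension $m$ and a bound $\varphi$, it generates rational query points in time polynomial in $m$ and $\varphi$. If each query is answered by a violated inequality of encoding length at most $\varphi$, then after polynomially many queries the inequalities received have no common solution.

Every oracle first checks that $p$ is a feasible $(O,F)$-plan, and returns a violated constraint if it is not. If $F=\emptyset$, it then returns $p$. This handles $k=0$.

Suppose that $k\ge1$ and that oracles for $k-1$ scales exist. Change the unit of quantity so that $U=1$, and let $F_1=\{s\in F:u_s\ge1/2\}$. Then $F\setminus F_1$ has at most $k-1$ scales. Choose rational constants in the following order.

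1. Take $0<\delta\le\min\{1/100,\varepsilon/13\}$ and $\gamma=\delta^3/6$.
2. Let $\eta_1$ be the error of a $(k-1,\delta)$-oracle.
3. Let $M$ be given by Lemma 6 with parameters $\gamma\delta^2/16$ and $\delta$.
4. Take $\varepsilon'>0$ with $(1+\varepsilon')^{\log_2M}\le1+\delta$, and let $\eta_2$ be the constant of Lemma 5 for $\varepsilon'$.
5. Put $\Lambda=2(\eta_1+\eta_2\log_2M+2)/\gamma$, so that $\Lambda\ge4/\delta^3$.

For each free order with $y_s>1-\delta$, raise $y_s$ to 1 and move the order from $F$ (and $F_1$) to $O$. This multiplies the cost by at most $1/(1-\delta)$ and does not increase $V$. Placing more orders preserves feasibility, so substituting $y_s=1$ for these orders turns a cut for the new input into a cut for the old one. We may therefore assume that $y\le1-\delta$ on $F$. Define $\mu$ as in Lemma 3.

**Lemma 7.** *Let $Q\subseteq J$ be an interval with $\mu(Q)\le2\Lambda$. In polynomial time we can find either a cut, or an integral $(O,F)$-plan $z_Q$ on $Q$ such that*
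$$V_{z_Q}(I)\le0\ \text{ for }I\subseteq Q,\qquad z_Q\preceq_{\gamma\Lambda}p|Q,\qquad c(z_Q)\le(1+7\delta)\,c(p|Q).$$

*Proof.* Restrict $O$, $F$ and $F_1$ to $Q$, and write $c_Q=c(p|Q)$. If $c_Q=0$, then $p|Q$ is integral and we return it. Otherwise add $\tau u_s$ to the cost of each free order, where $\tau=\delta c_Q/(2\Lambda)$. The new cost function $c'$ satisfies $c'(p|Q)\le(1+\delta)c_Q$.

*Decomposing the plan.* Let $K=\lceil4\Lambda/\delta\rceil$. Introduce a pattern $\omega$ for each subset of $F_1$ of size at most $K$, and one further pattern $*$. We seek a convex combination
$$p|Q=\sum_\omega\pi_\omega p^\omega\tag{6}$$
of feasible $(O,F)$-plans on $Q$. For $\omega\ne*$, the plan $p^\omega$ must be an $(O\cup\omega,F\setminus F_1)$-plan. The plan $p^*$ must satisfy $\sum_{s\in F_1}y_s\ge K$. In the variables $\pi_\omega$ and $\pi_\omega p^\omega$, these conditions form a linear system of polynomial size.

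Run the ellipsoid method on this system. When a query satisfies it, call the $(k-1,\delta)$-oracle with costs $c'$ on each $p^\omega$ with $\omega\ne*$ and $\pi_\omega>0$. If a call returns a cut, multiply that cut by $\pi_\omega$ and use it as the answer. Stop if every call returns a plan.

If we never stop in this way, we obtain an infeasible system of polynomial size in which $p$ occurs only as the constant term of (6). The system becomes feasible when $p|Q$ is replaced by any feasible integral $(O,F)$-plan on $Q$, by giving weight 1 to that plan's pattern. Farkas' lemma therefore yields an inequality separating $p|Q$ from all such plans.

Choose the multipliers on an extreme ray of the Farkas cone. The size of their support is then polynomially bounded in terms of the dimension, and their values are subdeterminants of a matrix whose entry lengths are bounded independently of $p$ and the costs. So the inequality has the required encoding length. It is also a cut on $J$, because restriction preserves feasibility.

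*Merging the plans.* Otherwise, the calls return feasible integral plans $z^\omega$. The mixture $q=\pi_*p^*+\sum_{\omega\ne*}\pi_\omega z^\omega$ satisfies
$$q\preceq_{\eta_1}p|Q,\qquad c(q)\le c'(q)\le(1+\delta)^2c_Q\le2c_Q.$$

Since $K\pi_*\le\sum_{s\in F_1}y_s\le2\mu(Q)\le4\Lambda$, we have $\pi_*\le\delta$. The total free capacity of $q$ is at most $c'(q)/\tau\le4\Lambda/\delta$. So the plans $z^\omega$ with free capacity above $4\Lambda/\delta^2$ have total weight at most $\delta$. Grouping these with $p^*$, we can write
$$q=(1-\lambda)q_1+\lambda q_2,\qquad\lambda\le2\delta,$$
where $q_1$ is a convex combination of feasible integral plans of free capacity at most $4\Lambda/\delta^2$.

Apply Lemma 6 to $q_1$ with $B=8\Lambda/\delta^2$. Merge the resulting $M$ plans in pairs by Lemma 5, for $\log_2M$ rounds. This produces a feasible integral plan $z$ with
$$c(z)\le(1+\delta)^2c(q_1),\qquad z\preceq_{\gamma\Lambda/2+\eta_2\log_2M}q_1.$$

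Obtain $z_Q$ by applying Lemma 2 to $z$, $q_2$ and $\lambda$. Then $V_{z_Q}\le V_z\le0$ inside $Q$. On the outer intervals of $Q$,
$$V_{z_Q}\le V_{p|Q}+\eta_1+\gamma\Lambda/2+\eta_2\log_2M+2=V_{p|Q}+\gamma\Lambda.$$
Finally, since $\delta\le1/100$,
$$c(z_Q)\le\frac{(1+\delta)^2}{1-2\delta}\,c(q)\le\frac{(1+\delta)^4}{1-2\delta}\,c_Q\le(1+7\delta)c_Q.\qquad\square$$

To handle all of $J$, give period $t$ the position $\theta+\mu([L,t])$. The multiples of $\Lambda$ divide $J$ into *regions*. The periods within distance $\delta\Lambda$ of one multiple form its *buffer*. Every region and every buffer is an interval of $\mu$-value at most $2\Lambda$, and the buffers are disjoint.

For $\theta$ uniform in $[0,\Lambda)$, each period lies in a buffer with probability $2\delta$. By trying the polynomially many distinct shifts, we can ensure that
$$\sum_{Q\text{ a buffer}}c(p|Q)\le2\delta\,c(p).\tag{7}$$

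**Algorithm 2:** Oracle for $k$ Capacity Scales

```
if p is not a feasible (O,F)-plan then return a violated constraint
if F = ∅ then return p
open every free order with y_s > 1 − δ
choose regions and buffers satisfying (7)
for each region or buffer Q do
    apply Lemma 7 to Q                  /* calls the oracle for k−1 scales */
    if it finds a cut then return that cut
z ← the union of the plans z_Q of the regions
for each buffer Q do patch z with z_Q
return the plan obtained from z and p by Lemma 3
```

**Lemma 8.** *Algorithm 2 is a $(k,\varepsilon)$-oracle.*

*Proof.* Suppose that no cut is found. We check the hypotheses of Lemma 3.

An interval contained in a region or a buffer has $V_z(I)\le0$. Any other interval is outer for every region. Regions disjoint from it contribute nothing, so summing Lemma 7 over the regions it meets gives
$$V_z(I)\le V_p(I)+\gamma\Lambda\big(\mu(I)/\Lambda+2\big).\tag{8}$$
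This proves (2) with additive term $\Lambda$.

An inner interval contained in no region or buffer crosses a grid line and leaves that line's buffer. Hence $\mu(I)>\delta\Lambda\ge4/\delta^2$. Since $V_p(I)\le0$, inequality (8) gives
$$V_z(I)\le3\gamma\mu(I)/\delta=\delta^2\mu(I)/2\le\delta^2\mu(I)-2,$$
which proves (1).

Lemma 3 now returns a feasible integral plan with error $\Lambda+2$. Including the initial opening of orders, its cost exceeds that of the input by a factor of at most
$$\frac{(1+7\delta)(1+2\delta)+2\delta}{1-\delta}\le1+13\delta\le1+\varepsilon.$$

All constants depend only on $k$ and $\varepsilon$. Each level of the recursion performs polynomial work and makes polynomially many calls on inputs of polynomial length. The depth is at most $k$, so both the running time and the length of the cuts are polynomial. □

It remains to apply the oracle to the whole horizon.

**Theorem 2.** *For all fixed $k$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that finds a feasible solution of* (ML-IP) *of cost at most $(1+\varepsilon)\,\mathrm{opt}$ whenever the capacities have at most $k$ scales. The ordering costs, demands and monotone holding costs are arbitrary.*

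*Proof.* Take $J=[1,T]$. Let $O$ consist of the orders of zero cost, and let $F$ consist of the remaining orders of positive capacity. Every feasible integral $(O,F)$-plan on $J$ is a solution of (ML-IP), and one of them is optimal.

For an integer $C$, run the ellipsoid method, answering a query $p$ with the inequality $c(p)\le C$ if it is violated, and calling the $(k,\varepsilon)$-oracle otherwise. Call the run successful if the oracle returns a plan. Such a plan costs at most $(1+\varepsilon)C$. If $C\ge\text{opt}$, an optimal plan satisfies every inequality received, so the run must be successful.

Binary search between 0 and $\sum_sf_s+\sum_id_ih_{1i}$ finds a successful $C$ such that either $C=0$ or the run for $C-1$ fails. Since opt is an integer, $C\le\text{opt}$. □
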